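# A short proof of global convergence for simultaneous design and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamdi and Griewank proved that an alternating one-shot method for design optimization drives the gradient of a doubly augmented Lagrangian to zero. Their result concerns smooth problems with a contractive state iteration and a coercive objective satisfying a growth condition. It requires suitable fixed penalty weights, bounded and sufficiently large preconditioners, and a standard backtracking line search. We give a short, self-contained proof of this result and of the theorem on bounded level sets that underlies it. The proof consists of two Cauchy–Schwarz estimates and a telescoping sum. It also shows that the gradients are square summable, and it lowers the threshold for the preconditioner by a factor between two and four.

**Keywords** One-shot method · Doubly augmented Lagrangian · Bounded level sets · Preconditioning · Global convergence

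## 1 Introduction

In many design problems, the state $y$ belonging to a design $u$ is available only as the limit of an iteration $y\leftarrow G(y,u)$. The task is then

$$(\mathrm P)\qquad \min_{y,u} f(y,u)\quad\text{s.t.}\quad y=G(y,u).$$

One-shot methods update the state, an adjoint variable and the design without waiting for this iteration to converge. See [8] for the iteration studied here and [3, 7] for overviews.

In [9, 10], Hamdi and Griewank coordinate the three updates by a doubly augmented Lagrangian $L^a$, a type of merit function that goes back to Di Pillo and Grippo [4]. The main result of [10] is that $\nabla L^a$ tends to zero along an iteration alternating between feasibility steps and design steps. Its proof has three stages. The level sets of $L^a$ are shown to be bounded by two exact minimizations and eigenvalue estimates for inverse matrices [10, Theorem 2.1]. Descent is obtained through a Cholesky rescaling, a $3\times3$ comparison matrix, a Schur complement and a QR factorization [10, Sect. 3.1]. Finally, an angle condition is derived and the general theory of line searches is invoked [10, Sect. 5]. We know of no other proof of the complete statement. Later work extends the framework to additional constraints [6, 13], analyzes one-shot methods for linear inverse problems through eigenvalues [2], and bounds the level sets of other exact augmented Lagrangians [5].

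Here the first two stages are each replaced by one elementary estimate, (9) and (13), and the third by a direct summation. No factorization, eigenvalue estimate or inverse of $I-G_y$ is needed, and no result of [9, 10] is assumed.

Several ingredients are borrowed. Li and Pong [11, Theorem 2] bound a multiplier by a gradient and complete a square in order to bound the iterates of a splitting method. We apply this device at arbitrary points, where the second penalty term of $L^a$ absorbs the adjoint residual. The gradient formula (10) and Lemma 4.1 come from [10] and are derived again below. The step size argument is the classical one for Armijo's rule [1, 12].

Section 2 treats the level sets of $L^a$, and Sect. 3 the condition on the preconditioner. Section 4 describes the alternating method, whose convergence is proved in Sect. 5. Section 6 shows by examples that the two thresholds in the proof are sharp.

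### 1.1 Problem statement

Let $Y$ and $U$ be real Hilbert spaces and $X=Y\times U$. Adjoints and inner products are written with transposes. A map is $C^{j,1}$ if its $j$th derivative is Lipschitz continuous on bounded sets. Throughout, $f:X\to\mathbb R$ is $C^{1,1}$, $G:X\to Y$ is $C^1$, and

$$f(y,u)\to+\infty\quad\text{as }\|y\|+\|u\|\to\infty, \tag{1}$$

$$\|G_y(y,u)\|\le\rho<1\quad\text{for all }(y,u)\in X. \tag{2}$$

In [10], (2) is introduced on a neighborhood of a level set of $f$, but the proof of Theorem 2.1 there uses it on all of $X$. We therefore state it globally.

With the shifted Lagrangian $N(y,\bar y,u)=f(y,u)+\bar y^\top G(y,u)$, the one-shot increment at $z=(y,\bar y,u)$ is

$$s=(\Delta y,\Delta\bar y,\Delta u),\qquad \Delta y=G-y,\quad \Delta\bar y=N_y^\top-\bar y,\quad \Delta u=-B^{-1}N_u^\top. \tag{3}$$

The preconditioner $B$ is a bounded symmetric operator on $U$ with $B\succeq bI$ for some $b>0$. The KKT points of (P) are the points where $s=0$.

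## 2 Penalty function

### 2.1 Definition and condition on the weights

For fixed weights $\alpha,\beta>0$, the doubly augmented Lagrangian is

$$L^a(z)=f+\bar y^\top\Delta y+\frac\alpha2\|\Delta y\|^2+\frac\beta2\|\Delta\bar y\|^2. \tag{4}$$

The condition on the weights in [10, (15)] can be written as

$$\delta:=1-\rho-\frac{1+\beta\theta/2}{\sqrt{\alpha\beta}}>0. \tag{5}$$

In Theorem 2.1, $\theta\ge0$ may be any number. From Sect. 3 on, $\theta$ is an upper bound for $\|N_{yy}\|$. It may be constant or may depend on $z$, so the choice $\theta=\|N_{yy}(z)\|$ is included.

### 2.2 Bounded level sets of $L^a$

The following is Theorem 2.1 of [10], with the threshold implicit in its proof made explicit. The quotient in (6) is read as $+\infty$ where $\nabla_yf=0$, and $1/\infty=0$.

**Theorem 2.1** *Assume (1), (2) and*

$$\ell:=\liminf_{\|y\|+\|u\|\to\infty}\frac{f}{\|\nabla_yf\|^2}\in(0,\infty]. \tag{6}$$

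*If*

$$\alpha(1-\rho)^2>\frac1\beta+\frac1{2\ell}, \tag{7}$$

*then*

$$L^a(z)\to+\infty\quad\text{as }\|z\|\to\infty. \tag{8}$$

*In particular, given $\beta>0$ and $\theta\ge0$, both (5) and (8) hold for all large $\alpha$. If $\ell=\infty$, then (5) alone implies (8).*

*Proof* By (7), we can choose $0<\mu<\mu'<2\ell$ such that

$$\lambda:=\frac{(1-\rho)^2}{1/\mu+1/\beta}>\frac1\alpha .$$

Put $g=\nabla_yf$. The definition of $\Delta\bar y$ reads $\bar y-G_y^\top\bar y=g-\Delta\bar y$. Hence (2) and the Cauchy–Schwarz inequality give

$$(1-\rho)^2\|\bar y\|^2\le(\|g\|+\|\Delta\bar y\|)^2\le\Big(\frac1\mu+\frac1\beta\Big)\big(\mu\|g\|^2+\beta\|\Delta\bar y\|^2\big),$$

that is, $\beta\|\Delta\bar y\|^2\ge\lambda\|\bar y\|^2-\mu\|g\|^2$. Completing a square gives $2\bar y^\top\Delta y+\alpha\|\Delta y\|^2\ge-\|\bar y\|^2/\alpha$. Inserting both bounds in (4), we obtain

$$2L^a\ \ge\ \big(2f-\mu\|g\|^2\big)+\Big(\lambda-\frac1\alpha\Big)\|\bar y\|^2. \tag{9}$$

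The first term depends only on $(y,u)$ and is bounded on bounded sets. Outside a large ball, $\mu'\|g\|^2\le2f$, so this term is at least $2(1-\mu/\mu')f$. Thus each term in (9) is bounded below and tends to $+\infty$ with the norm of its own variable. This proves (8).

Both (5) and (7) hold for large $\alpha$. Moreover, (5) implies $\alpha\beta(1-\rho)^2>1$, which is (7) when $\ell=\infty$. □

### 2.3 Gradient of $L^a$

The Lagrangian $f+\bar y^\top\Delta y$ has the gradient $(\Delta\bar y,\Delta y,N_u^\top)$, and $N_u^\top=-B\Delta u$. Where $f$ and $G$ are $C^2$, differentiating the two squares in (4) therefore gives

$$\begin{aligned}
\nabla_yL^a&=\alpha(G_y-I)^\top\Delta y+(I+\beta N_{yy})\Delta\bar y,\\
\nabla_{\bar y}L^a&=\Delta y+\beta(G_y-I)\Delta\bar y,\\
\nabla_uL^a&=\alpha G_u^\top\Delta y+\beta N_{yu}^\top\Delta\bar y-B\Delta u .
\end{aligned} \tag{10}$$

## 3 Choice of $B$

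### 3.1 Explicit condition for descent

The simplification in this section comes from treating the two weighted residuals as a single vector. Let

$$w=\begin{pmatrix}\sqrt\alpha\,\Delta y\\ \sqrt\beta\,\Delta\bar y\end{pmatrix},\qquad K=\frac{\partial w}{\partial u}=\begin{pmatrix}\sqrt\alpha\,G_u\\ \sqrt\beta\,N_{yu}\end{pmatrix}. \tag{11}$$

**Proposition 3.1** *Let $f,G$ be $C^2$ near $(y,u)$. Suppose that (2) and (5) hold at $z=(y,\bar y,u)$ with $\theta\ge\|N_{yy}\|$, and that*

$$K^\top K\preceq4\chi^2\delta B\quad\text{for some }\chi\in[0,1). \tag{12}$$

*Then*

$$-s^\top\nabla L^a\ \ge\ (1-\chi)\big(\delta\|w\|^2+\Delta u^\top B\Delta u\big). \tag{13}$$

*Proof* By (10),

$$\begin{aligned}
s^\top\nabla L^a={}&\alpha\,\Delta y^\top(G_y-I)\Delta y+\beta\,\Delta\bar y^\top(G_y-I)\Delta\bar y+\Delta y^\top(2I+\beta N_{yy})\Delta\bar y\\
&+w^\top K\Delta u-\Delta u^\top B\Delta u .
\end{aligned}$$

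By (2) and $2\sqrt{\alpha\beta}\,\|\Delta y\|\|\Delta\bar y\|\le\|w\|^2$, the first three terms add up to at most

$$-(1-\rho)\|w\|^2+(2+\beta\theta)\|\Delta y\|\|\Delta\bar y\|\le-\delta\|w\|^2 .$$

By the Cauchy–Schwarz inequality and (12),

$$w^\top K\Delta u\le2\chi\sqrt{\delta\|w\|^2}\sqrt{\Delta u^\top B\Delta u}\le\chi\big(\delta\|w\|^2+\Delta u^\top B\Delta u\big).$$

Adding these bounds gives (13). □

### 3.2 Relation to the preconditioner of Hamdi and Griewank

The descent condition in [10, (53)] is $B\succeq K^\top K/\sigma$, and the preconditioner proposed in [10, (68)] is

$$\hat B(z)=\frac1\sigma\big(K^\top K+N_{uu}\big),\qquad\text{where}\quad \sigma=1-\rho-\frac{(1+\beta\theta/2)^2}{\alpha\beta(1-\rho)}. \tag{14}$$

Substituting $(1+\beta\theta/2)/\sqrt{\alpha\beta}=1-\rho-\delta$ and using $0<\delta<1-\rho$, we find

$$\sigma=2\delta-\frac{\delta^2}{1-\rho}\in(\delta,2\delta). \tag{15}$$

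Hence every $B\succeq K^\top K/\sigma$ satisfies (12) with $\chi=1/\sqrt2$. If $N_{uu}\succeq0$, this includes every $B\succeq\hat B(z)$.

Condition (12) is weaker than the one in [10]. Its threshold, approached as $\chi\to1$, is $K^\top K/(4\delta)$. By (15), this lies between one quarter and one half of $K^\top K/\sigma$.

## 4 Alternating approach

### 4.1 Choice of the step

Split $s$ into the feasibility step $s^F=(\Delta y,\Delta\bar y,0)$ and the design step $s^D=(0,0,\Delta u)$. Put $a_F=-(s^F)^\top\nabla L^a$ and $a_D=-(s^D)^\top\nabla L^a$. For a fixed $\tau\in(0,1]$, the rule [10, (75)] selects the direction

$$h=\begin{cases}s^D&\text{if }a_D>0\text{ and }\tau a_D>a_F,\\ s^F&\text{otherwise.}\end{cases} \tag{16}$$

**Lemma 4.1** *If $s^\top\nabla L^a\le0$, then*

$$\|h\|\le\|s\|\qquad\text{and}\qquad-h^\top\nabla L^a\ge-\frac\tau2\,s^\top\nabla L^a. \tag{17}$$

*Proof* The first inequality is clear. By assumption, $a_D+a_F\ge0$. In the first case of (16), $a_D>a_F$, so $a_D\ge(a_D+a_F)/2$. In the second case, $a_F\ge\tau a_D$, either directly or because $a_D\le0\le a_F$. Hence $(1+\tau)a_F\ge\tau(a_D+a_F)$, and $1+\tau\le2$. □

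### 4.2 Line search procedure

At the iterate $z_k$, let $s_k$ be the increment (3) computed with a preconditioner $B_k$, and let $h_k$ be given by (16). The next iterate is $z_{k+1}=z_k+\eta_kh_k$, where $\eta_k$ is found by standard backtracking. Fix $\omega\in(0,1)$ and $0<\nu\le\nu'<1$. Starting from $\eta=1$, accept the first trial value with

$$L^a(z_k+\eta h_k)\le L^a(z_k)+\omega\eta\,h_k^\top\nabla L^a(z_k), \tag{18}$$

and replace each rejected $\eta$ by any value in $[\nu\eta,\nu'\eta]$.

Safeguarded parabolic backtracking, as in [10, Sect. 4.1.1], is a special case. The convergence argument in [10, Sect. 5] invokes standard backtracking, and we make no claim about the alternative acceptance test of [10, Sect. 4.1.2].

## 5 Global convergence

For a starting point $z_0$, let $\mathcal N_0=\{z:L^a(z)\le L^a(z_0)\}$, and let $\mathcal X_0\subset X$ be its projection on the variables $(y,u)$. Both sets are bounded whenever Theorem 2.1 applies.

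**Theorem 5.1** *In the setting of Sect. 1.1, assume the following.*

1. *$\mathcal N_0$ is bounded, and $f,G$ are $C^{2,1}$ on an open convex set $\mathcal M$ containing the $\varepsilon$-neighborhood of $\mathcal X_0$ for some $\varepsilon>0$.*
2. *Condition (5) holds uniformly on $\mathcal N_0$, that is, $\inf_{\mathcal N_0}\delta>0$.*
3. *There are constants $0<b\le\bar b$ and $\chi\in[0,1)$ such that each $B_k$ satisfies $bI\preceq B_k\preceq\bar bI$ and satisfies (12) at $z_k$.*

*Then every line search of the method in Sect. 4 terminates, and*

$$\sum_k\|s_k\|^2<\infty,\qquad\sum_k\|\nabla L^a(z_k)\|^2<\infty .$$

*In particular, $\nabla L^a(z_k)\to0$, and every accumulation point of $(z_k)$ is a KKT point of (P).*

*Proof* For large $R$, the bounded convex set $\Omega=\{z:(y,u)\in\mathcal M,\ \|z\|<R\}$ contains the $\varepsilon$-neighborhood of $\mathcal N_0$. On $\Omega$, the maps $f,G$ and their first two derivatives are bounded and Lipschitz continuous. Hence $L^a$ is bounded on $\Omega$, and $\nabla L^a$ has a Lipschitz constant $\Lambda>0$ there.

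Suppose that $z_k\in\mathcal N_0$. There are constants $C,c>0$, independent of $k$, such that

$$\|s_k\|\le C,\qquad\|\nabla L^a(z_k)\|\le C\|s_k\|,\qquad-h_k^\top\nabla L^a(z_k)\ge c\|s_k\|^2. \tag{19}$$

The first bound follows from (3) and $B_k\succeq bI$, and the second from (10) and $B_k\preceq\bar bI$. The third follows from (13) and (17), with $c=\frac\tau2(1-\chi)\inf_{\mathcal N_0}\min\{\alpha\delta,\beta\delta,b\}$.

For $0<\eta<\varepsilon/C$, the segment from $z_k$ to $z_k+\eta h_k$ lies in $\Omega$. Taylor's formula, $\|h_k\|\le\|s_k\|$ and (19) give

$$L^a(z_k+\eta h_k)-L^a(z_k)\le\eta\,h_k^\top\nabla L^a(z_k)+\frac{\Lambda\eta^2}2\|s_k\|^2\le\Big(1-\frac{\Lambda\eta}{2c}\Big)\eta\,h_k^\top\nabla L^a(z_k).$$

So (18) holds for all $0<\eta<\hat\eta:=\min\{\varepsilon/C,\ 2c(1-\omega)/\Lambda\}$. The line search therefore stops with $\eta_k\ge\min\{1,\nu\hat\eta\}$, and

$$L^a(z_k)-L^a(z_{k+1})\ge\omega c\min\{1,\nu\hat\eta\}\,\|s_k\|^2. \tag{20}$$

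In particular $z_{k+1}\in\mathcal N_0$, so by induction (19) and (20) hold for all $k$.

Since $L^a$ is bounded on $\mathcal N_0$, summing (20) gives $\sum\|s_k\|^2<\infty$. By (19), the gradients are square summable too. Finally, the KKT residuals $\Delta y_k$, $\Delta\bar y_k$ and $N_u(z_k)^\top=-B_k\Delta u_k$ tend to zero. They are continuous functions of $z_k$, so they vanish at every accumulation point. □

The proof uses (16) only through (17). It therefore remains valid if any of the directions $h_k$ are replaced by the full increments $s_k$.

We now recover the convergence result of [10, Sect. 5] under the assumptions made there. These include the positive definiteness of the preconditioner $\hat B$ and the bounds [10, (76)] on $B_k$.

**Corollary 5.2** *In the setting of Sect. 1.1, let $Y,U$ be finite-dimensional and let (8) hold, as it does under (6) and (7). Let $f,G$ be $C^{2,1}$ on an open convex neighborhood of $\mathcal X_0$, and let $\theta$ be $\|N_{yy}\|$ or a constant bound for it on $\mathcal N_0$. Suppose that (5), $N_{uu}\succeq0$ and $\hat B\succ0$ hold on $\mathcal N_0$, and that for some matrix $\bar B$,*

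$$\hat B(z)\preceq B_k\preceq\bar B\qquad\text{for all }z\in\mathcal N_0\text{ and all }k.$$

*Then the conclusions of Theorem 5.1 hold. In particular,*

$$\lim_{k\to\infty}\|\nabla L^a(y_k,\bar y_k,u_k)\|=0 .$$

*Proof* By (8) and the continuity of $L^a$, the set $\mathcal N_0$ is compact. This gives assumption 1 and, since $\delta$ is continuous, assumption 2. The bounds $0\prec\hat B(z_0)\preceq B_k\preceq\bar B$ provide $b$ and $\bar b$. By Sect. 3.2, each $B_k$ satisfies (12) throughout $\mathcal N_0$ with $\chi=1/\sqrt2$. □

The angle condition [10, Proposition 5.1] was not needed, but it also follows. Take $B=\hat B$ on a compact level set satisfying the same assumptions. There (13) and (10) give $-s^\top\nabla L^a\ge c'\|s\|^2$ and $\|\nabla L^a\|\le C'\|s\|$ with constants $c',C'>0$. Wherever $s\ne0$, the cosine of the angle between $s$ and $-\nabla L^a$ is thus at least $c'/C'$.

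As in [10], condition (5) on the level set and the bounds on $B_k$ are hypotheses. We do not claim that BFGS updates satisfy these bounds automatically. The hypotheses of Theorem 5.1 can always be met if (6) holds, $f,G$ are $C^{2,1}$ on $X$, and $y_0=G(y_0,u_0)$. Indeed, fix $\beta$. Then $L^a(z_0)$ does not depend on $\alpha$, so $\mathcal N_0$ shrinks as $\alpha$ grows. By Theorem 2.1, one constant $\theta$ serves for all large $\alpha$. It remains to choose $\alpha$ so that (5) holds, and then $B_k=bI$ with $b$ large.

## 6 Two scalar examples

The examples below are not part of the proof. In both, $Y=U=\mathbb R$.

*The threshold (7) is sharp.* Let $0<\ell<\infty$, $G=\rho y$ and $f=y^2/(4\ell)+u^2$. The lower limit in (6) equals $\ell$. On the line $u=0$, $(1-\rho)\bar y=\big(\frac1\beta+\frac1{2\ell}\big)y$, we have $\Delta\bar y=-y/\beta$ and

$$2L^a=\Big(\alpha(1-\rho)^2-\frac1\beta-\frac1{2\ell}\Big)y^2 .$$

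Hence (8) fails whenever (7) does.

*The constant 4 in (12) is sharp.* Let $\theta>0$ and $\alpha,\beta$ satisfy (5), and set

$$G=\rho y+\frac u{\sqrt\alpha},\qquad f=\frac\theta2y^2+\frac{yu}{\sqrt\beta}+\frac{u^2}{\beta\theta}.$$

Then $N_{yy}=\theta$ and $K=(1,1)^\top$. Since $f$ is a positive definite quadratic form, the origin is the only KKT point. For each $B>0$, the linear map $z\mapsto s$ is therefore bijective. At the point where $w=(1,1)^\top/(2\delta)$ and $\Delta u=1$, the identity in the proof of Proposition 3.1 becomes

$$s^\top\nabla L^a=-\delta\|w\|^2+w^\top K-B=\frac{K^\top K}{4\delta}-B .$$

Thus $s$ fails to be a descent direction there if $B\le K^\top K/(4\delta)$.

## 7 Conclusion

Under the assumptions of Hamdi and Griewank, global convergence of the alternating one-shot method with standard backtracking follows from two inequalities. Inequality (9) bounds the level sets of $L^a$. Inequality (13) makes each accepted step reduce $L^a$ by at least a fixed multiple of $\|s_k\|^2$. Summing these reductions proves convergence. The same argument admits smaller preconditioners and, under the uniform hypotheses of Theorem 5.1, applies in Hilbert spaces.
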